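# Hypergraphon estimation error with known block sizes

Claude

*Autonomous unpublished manuscript*

## 1 Notation and problem setting

Fix an order $m\ge2$ and let $2\le k\le n$. All constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $m$. Write $E\subset[n]^m$ for the tuples with distinct entries. The operator $\mathrm{cut}$ sets every entry of a tensor with a repeated index to zero.

Take a symmetric core tensor $\mathcal C\in[0,1]^{[k]^m}$ and a probability vector $\lambda$ on $[k]$. Divide $[0,1]$ into intervals of lengths $\lambda_1,\dots,\lambda_k$, and let $f_{\mathcal C,\lambda}$ be the hypergraphon equal to $\mathcal C_{\boldsymbol a}$ on the box indexed by $\boldsymbol a\in[k]^m$. The $n$ vertices receive independent hidden types $z_i\sim\lambda$. We observe a symmetric tensor with entries

$$\mathcal A_{\boldsymbol\omega}\sim\mathrm{Bernoulli}(\mathcal C_{z(\boldsymbol\omega)}),\qquad \boldsymbol\omega\in E,$$

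which are independent up to symmetry given the types. The loss is

$$\delta^2(\hat f,f)=\inf_\tau\int_{[0,1]^m}|f(\tau(x_1),\dots,\tau(x_m))-\hat f(\boldsymbol x)|^2d\boldsymbol x,$$

where $\tau$ ranges over measure-preserving bijections of $[0,1]$. The function $\delta$ satisfies the triangle inequality. For step functions,

$$\delta^2(f_{\mathcal C,p},f_{\mathcal C',p'})=\min_\pi\mathbb E(\mathcal C_{\boldsymbol a}-\mathcal C'_{\boldsymbol a'})^2,\tag{1}$$

where $\pi$ is a coupling of $p$ and $p'$ and the pairs $(a_\ell,a'_\ell)$ are i.i.d. from $\pi$. Indeed, each bijection induces a coupling, and each coupling comes from an interval exchange. In particular,

$$\delta^2(f_{\mathcal C,p},f_{\mathcal C,p'})\le m\|p-p'\|_1.\tag{2}$$

**Definition 1.** A probability vector $\lambda$ on $[k]$ is *balanced* if $1/(2k)\le\lambda_a\le2/k$ for all $a$. The minimax risk with known block sizes is

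$$R_n(\lambda)=\inf_{\hat f}\sup_{\mathcal C}\mathbb E\,\delta^2(\hat f,f_{\mathcal C,\lambda}).$$

The estimator may use $\lambda$ and may be randomized. No separation between the rows of $\mathcal C$ is assumed.

Lee [2021, Theorem 3.2] bounds the risk of a least squares estimator by $C(\varepsilon^2+\sqrt{k/n})$, where

$$\varepsilon^2=\Big(\frac kn\Big)^m+\frac{\log k}{n^{m-1}}.$$

The agnostic error $\sqrt{k/n}$ comes from the random type frequencies. It dominates the bound and does not improve with $m$. This note asks how much of it can be removed when $\lambda$ is known.

For equal blocks, the agnostic error disappears when $k\le c\sqrt{n/\log n}$, and the minimax risk has order $k/n$ when $k\ge\sqrt n$. For typical block sizes, the agnostic error returns as soon as $k\ge C\log n$. The difference comes from the subset sums of $\lambda$.

## 2 Hypergraphon estimation

### 2.1 Under equal block sizes

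**Theorem 2.1** (Equal blocks)**.** Let $\lambda=(1/k,\dots,1/k)$. For all $2\le k\le n$,

$$\varepsilon^2+\frac kn\,e^{-5n/k^2}\ \lesssim\ R_n(\lambda)\ \lesssim\ \varepsilon^2+\frac kn\,e^{-n/(1000k^2)}.$$

In particular, for a constant $c>0$,

$$R_n(\lambda)\asymp\begin{cases}(k/n)^m+\log k/n^{m-1}& k\le c\sqrt{n/\log n},\\ k/n& k\ge\sqrt n.\end{cases}$$

Between these two ranges, the bounds also differ in the constant in the exponent.

**Proposition 1** (Suboptimality of the empirical hypergraphon)**.** Let $f_{\hat\Theta}$ be the estimator of Lee [2021], which gives weight $1/n$ to each vertex of the least squares fit. For equal blocks and $2\le k\le cn$, its maximal risk is at least $c\sqrt{k/n}$.

**Remark 1.** Rows of $\mathcal C$ may coincide, so known block sizes do not determine the masses of the distinct rows. They only force these masses to be multiples of $1/k$. With $r$ distinct rows of similar mass, each mass is observed with error about $(rn)^{-1/2}$. Rounding removes this error unless $r\lesssim k^2/n$. The worst case $r\asymp k^2/n$ gives total error $\sqrt{r/n}\asymp k/n$.

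**Remark 2.** For $m=2$, the rate $\varepsilon^2$ for the probability matrix is due to Gao et al. [2015]. Klopp et al. [2017, Corollary 3.3] obtain $\varepsilon^2+\sqrt{k/n}$ for the graphon, including the case of equal blocks. The same term $\sqrt{k/n}$ appears in Borgs et al. [2018] and Chen et al. [2024]. I know of no better earlier bound for equal blocks with independent types and an arbitrary core.

The matching lower bound of Klopp et al. uses slightly unequal blocks. Borgs et al. [2018, Section 3] quote it as the non-private minimax rate for a class defined by equal blocks. Theorem 2.1 shows that, for dense graphs, it does not carry over to that class.

### 2.2 Under general block sizes

Write $\lambda(S)=\sum_{a\in S}\lambda_a$, and let $\Sigma=\{\lambda(S):S\subset[k]\}$. Let $\gamma(S)$ be the distance from $\lambda(S)$ to the nearest other point of $\Sigma$. Define

$$\Psi_n(\lambda)=\max_{\mathcal S}\sum_{S\in\mathcal S}\sqrt{\frac{\lambda(S)}n}\exp\Big(-\frac{n\gamma(S)^2}{500\lambda(S)}\Big),$$

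where $\mathcal S$ ranges over partitions of $[k]$ into nonempty sets.

**Theorem 2.2** (Upper bound by subset sums)**.** For every balanced $\lambda$,

$$R_n(\lambda)\lesssim\varepsilon^2+\Psi_n(\lambda)+\frac kn\mathbb 1\{k^2>n\}.$$

The next two lemmas supply the lower bounds.

**Lemma 1** (Lower bound on the estimation error)**.** For every balanced $\lambda$, $R_n(\lambda)\gtrsim\varepsilon^2$.

**Lemma 2** (Lower bound on the agnostic error)**.** There is an integer $r_0=r_0(m)$ with the following property. Let $\lambda$ be balanced, $r_0\le r\le k/16$ and $\kappa>0$. Suppose that $S_1,S_1',\dots,S_r,S_r'\subset[k]$ are pairwise disjoint, possibly empty, and satisfy

$$\lambda(S_j\cup S_j')\le\frac1{4r},\qquad\frac\kappa{\sqrt{rn}}\le\lambda(S_j)-\lambda(S'_j)\le\frac1{\sqrt{rn}}.$$

Then $R_n(\lambda)\gtrsim\kappa\sqrt{r/n}$.

**Remark 3.** Rounding is sensitive to a single misplaced type, which can cost $1/k$. The average accuracy of least squares therefore does not suffice for our argument. The main step in Theorem 2.2 is a denoising bound that holds simultaneously for all well-represented types (Lemma 4). The resulting estimator is not computationally efficient.

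The lower bounds adapt earlier ideas. Random cores were used to separate graphons in $\delta$ by Klopp et al. [2017] and McMillan and Smith [2018]. The latter also derive a logarithmic term for graphs from second moment results; see Banks et al. [2016].

### 2.3 Under random block sizes

**Theorem 2.3** (Typical blocks)**.** Let $\lambda_a=U_a/\sum_bU_b$, where $U_1,\dots,U_k$ are i.i.d. uniform on $[1,2]$. There is a constant $C_1$ such that, for each $n\ge C_1$ and each $k$ in the ranges below, with probability at least $0.9$ over $\lambda$,

$$R_n(\lambda)\asymp\begin{cases}\dfrac{\log k}{n^{m-1}}&2\le k\le\frac1{20}\log_2n,\\[3mm] \sqrt{\dfrac kn\cdot\dfrac{\log(k/\log n)}{\log n}}&C_1\log n\le k\le n.\end{cases}$$

**Remark 4.** When $k$ is a fixed power of $n$, the rate is $\sqrt{k/n}$. For typical block sizes, Lee's bound then cannot be improved, even by an estimator that knows them exactly. For example, take $m=3$ and $k\asymp n^{2/5}$. The risk has order $n^{-3/10}$ for typical known sizes and $n^{-9/5}$ for equal sizes.

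## 3 Proofs

We use the following standard facts; see Vershynin [2018] and Tsybakov [2009, Chapter 2].

- *Sub-Gaussian norm.* If $W$ lies in a Euclidean space of dimension $d$ and $\mathbb Ee^{\langle u,W\rangle}\le e^{v\|u\|^2/2}$ for all $u$, then $\mathbb P(\|W\|^2>Cv(d+x))\le e^{-x}$.
- *Le Cam.* Two hypotheses at $\delta$-distance $\Delta$ with Kullback–Leibler (KL) divergence at most $K$ force risk at least $\Delta^2e^{-K}/16$.
- *Assouad.* If neighbors in a family indexed by $\{0,1\}^r$ have divergence at most $K$, the maximal expected Hamming error is at least $re^{-K}/4$.
- *Fano.* Suppose a prior gives mass at most $e^{-L}$ to every $\delta$-ball of radius $\Delta$, and $\mathrm{KL}(P_f\|P_0)\le K$ on its support. Then $\mathbb P(\delta(\hat f,f)\le\Delta)\le(K+\log2)/L$ under this prior.

### 3.1 Proof of Theorem 2.2

We may assume that $n/k$ exceeds a large constant, since otherwise $\varepsilon^2\gtrsim1$. We repeatedly use $e^{-cn/k}\lesssim\varepsilon^2$. Choose disjoint vertex sets $V_1,\dots,V_5$ of size $N=\lfloor n/5\rfloor$, and put

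$$s=\Big\lceil\frac N{4k}\Big\rceil,\qquad v=\frac{(m-1)!}{4N^{m-1}},\qquad\eta^2=C_0\Big(\Big(\frac kn\Big)^m+\frac{\log n}{n^{m-1}}\Big),$$

with $C_0$ large. The estimator has five stages.

1. **Fit.** Compute the least squares tensors $\tilde\Theta^{(1)}$ on $V_1$ and $\tilde\Theta^{(5)}$ on $V_5$ defined in Lemma 3.

2. **Project.** Let $E_1$ be the set of $(m-1)$-tuples of distinct vertices of $V_1$. Equip $\mathbb R^{E_1}$ with the norm $\|y\|^2=N^{1-m}\sum y_{\boldsymbol\omega}^2$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on the blocks of the labeling fitted on $V_1$. For $i\notin V_1$, set $Y_i=\Pi(\mathcal A_{i\boldsymbol\omega})_{\boldsymbol\omega\in E_1}$.

3. **Denoise.** For an $s$-subset $J\subset V_2$, let $\bar Y_J$ be the mean of $Y_i$ over $J$. Draw a list $H=(J_1,\dots,J_{2N})$ of such subsets, with repetitions allowed, with probability proportional to
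$$\exp\Big(-\frac1{4v}\sum_{i\in V_3}\min_j\|Y_i-\bar Y_{J_j}\|^2\Big).\tag{3}$$
For $i\in V_4\cup V_5$, let $\hat\theta_i$ be the point $\bar Y_{J_j}$ nearest to $Y_i$.

4. **Group.** Join $i,i'\in V_4$ when $\|\hat\theta_i-\hat\theta_{i'}\|\le4\eta$. Assign each $i\in V_5$ to the connected component of the vertex $i'\in V_4$ minimizing $\|\hat\theta_i-\hat\theta_{i'}\|$. Let $G_j\subset V_5$ be the set assigned to component $j$.

5. **Round.** Let $\hat p_j$ be the point of $\Sigma$ nearest to $|G_j|/N$, and set $w_i=\hat p_j/|G_j|$ for $i\in G_j$. Since $0\in\Sigma$, we have $w_i\le2/N$. By only raising or only lowering entries, turn $w$ into a probability vector $\hat w$ with entries at most $2/N$. Output $\hat f=f_{\tilde\Theta^{(5)},\hat w}$.

**Good types.** Call a type *good* if it occurs at least $s$ times in each of $V_1,\dots,V_4$. Let $\mathcal B$ be the set of the other types, and let $n_{\mathcal B}$ count their vertices in $V_4$. Chernoff's bound gives

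$$\mathbb E\lambda(\mathcal B)+\mathbb E\,n_{\mathcal B}/N\lesssim e^{-cn/k}.\tag{4}$$

Put $x_a=(\mathcal C_{a,z(\boldsymbol\omega)})_{\boldsymbol\omega\in E_1}$, $\theta_a=\Pi x_a$ and $e_a=\|x_a-\theta_a\|$. For a vertex $i\in V_1$ of type $a$, row $i$ of $\tilde\Theta^{(1)}$, restricted to $E_1$, lies in the range of $\Pi$. Its distance from $x_a$ is therefore at least $e_a$. Summing over $i$ and using Lemma 3,

$$\mathbb E\sum_{a\notin\mathcal B}\lambda_ae_a^2\lesssim\varepsilon^2.\tag{5}$$

Define the row distance by

$$\rho(a,a')^2=\sum_{\boldsymbol b\in[k]^{m-1}}\lambda_{b_1}\cdots\lambda_{b_{m-1}}(\mathcal C_{a\boldsymbol b}-\mathcal C_{a'\boldsymbol b})^2.$$

A tuple $\boldsymbol b$ of good types equals $z(\boldsymbol\omega)$ for at least $(N/8k)^{m-1}$ tuples $\boldsymbol\omega\in E_1$. Hence

$$\rho(a,a')^2\lesssim\|x_a-x_{a'}\|^2+\lambda(\mathcal B)\lesssim\|\theta_a-\theta_{a'}\|^2+e_a^2+e_{a'}^2+\lambda(\mathcal B).\tag{6}$$

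Condition on all types and on the hyperedges inside $V_1$. The vectors $Y_i-\theta_{z_i}$ are independent and lie in a space of dimension at most $k^{m-1}$. By Hoeffding's lemma they are sub-Gaussian with proxy $v$. Lemma 4 shows that, with probability at least $1-n^{-m}$,

$$\|\hat\theta_i-\theta_{z_i}\|\le\eta\quad\text{for all }i\in V_4\cup V_5\text{ of good type.}\tag{7}$$

The complement contributes at most $n^{-m}\le\varepsilon^2$ to the risk, so we work on (7).

**Two partitions of the types.** The vertices of a good type $a$ in $V_4$ lie in one component. Every vertex $i\in V_5$ of type $a$ is assigned to that component. Indeed, its nearest point $\hat\theta_{i'}$ is within $2\eta$ of $\hat\theta_i$, and hence within $4\eta$ of the points of type $a$ in $V_4$. Let $S_j$ be the set of good types in component $j$. The nonempty sets among the $S_j$ and $\mathcal B$ form a partition $\mathcal S$ of $[k]$.

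In each component, contract the vertices of each good type $a$ to one node placed at $\theta_a$. Leave each other vertex $i$ at $\hat\theta_i$. Adjacent nodes are then within $6\eta$.

The nodes of any finite connected graph can be ordered so that consecutive nodes have graph distance at most three [Sekanina, 1960]. Take such an order in each component and delete the nodes of bad type. Split each remaining run into as few consecutive *segments* of at most $\lceil n/k\rceil$ types as possible.

The segments, together with $\mathcal B$ if it is nonempty, form a refinement $\mathcal T$ of $\mathcal S$. Consecutive types $a,a'$ in a segment satisfy $\|\theta_a-\theta_{a'}\|\le18\eta$, and

$$D:=|\mathcal T|-|\mathcal S|\le n_{\mathcal B}+\frac{k^2}n\mathbb 1\{k^2>n\}.\tag{8}$$

Let $\hat\lambda$ be the vector of type frequencies in $V_5$. The construction of $\mathcal S$ and $\mathcal T$ uses only $V_1,\dots,V_4$ and $H$, so $\hat\lambda$ is independent of both partitions. Below we bound the loss on (7) by nonnegative quantities. When taking their expectations, we drop the part of (7) that concerns $V_5$.

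Define $\hat\lambda^{\mathcal S}_a=\lambda(S)\hat\lambda_a/\hat\lambda(S)$ for $a\in S\in\mathcal S$, with value $\lambda_a$ if $\hat\lambda(S)=0$. Define $\hat\lambda^{\mathcal T}$ in the same way. Let $p_a=\sum_{i\in V_5:z_i=a}\hat w_i$. Since $\hat w_i\le2/N$, Lemma 3 gives $\mathbb E\delta^2(\hat f,f_{\mathcal C,p})\lesssim\varepsilon^2$. It remains to pass from $p$ to $\hat\lambda^{\mathcal S}$, then to $\hat\lambda^{\mathcal T}$, and finally to $\lambda$.

**(i) Rounding error.** Put $\Delta_j=\hat\lambda(S_j)-\lambda(S_j)$. Then $|G_j|/N=\lambda(S_j)+\Delta_j+b_j$, where $b_j\ge0$ and $\sum b_j=\hat\lambda(\mathcal B)$. The error $|\hat p_j-\lambda(S_j)|$ is at most $2|\Delta_j+b_j|$, and it vanishes if $|\Delta_j+b_j|<\gamma(S_j)/2$. Therefore

$$|\hat p_j-\lambda(S_j)|\le4b_j+4|\Delta_j|\mathbb 1\{|\Delta_j|\ge\gamma(S_j)/4\}.$$

For nonempty $S_j$ we have $\gamma(S_j)\le\lambda(S_j)$. The Cauchy–Schwarz and Bernstein inequalities then give, conditionally on $\mathcal S$,

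$$\mathbb E|\Delta_j|\mathbb 1\{|\Delta_j|\ge\gamma(S_j)/4\}\le\sqrt{\frac{2\lambda(S_j)}N}\exp\Big(-\frac{N\gamma(S_j)^2}{70\lambda(S_j)}\Big).$$

Let $p'_a=\sum_{i\in V_5:z_i=a}w_i$. On $S_j$, the vector $p'$ is proportional to $\hat\lambda$, and its mass is within $2b_j$ of $\hat p_j$. Thus

$$\|p'-\hat\lambda^{\mathcal S}\|_1\le\sum_j|\hat p_j-\lambda(S_j)|+4\hat\lambda(\mathcal B)+\lambda(\mathcal B).$$

Also $\|p-p'\|_1=|1-\|p'\|_1|\le\|p'-\hat\lambda^{\mathcal S}\|_1$. By (2) and (4), this step costs $O(\Psi_n(\lambda)+\varepsilon^2)$ in expectation.

**(ii) Error between segments.** The vectors $\hat\lambda^{\mathcal S}$ and $\hat\lambda^{\mathcal T}$ differ only on sets $S_j$ that were split. These sets contain at most $2D$ segments. Comparing both vectors with $\hat\lambda$ bounds their $\ell_1$ distance by $2\sum_T|\hat\lambda(T)-\lambda(T)|$, summed over those segments. The conditional mean of this bound is at most $2\sqrt{2D/N}$. By (2), (4) and (8), this step costs $O(\varepsilon^2+(k/n)\mathbb 1\{k^2>n\})$.

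**(iii) Error within segments.** Write $p^*=\hat\lambda^{\mathcal T}$. It gives the same mass as $\lambda$ to every $T\in\mathcal T$. Let $\pi$ couple $a\sim p^*$ and $a'\sim\lambda$ monotonically within each segment, and arbitrarily within $\mathcal B$. Let $O=\{a:p^*_a>4\lambda_a\}$. Then

$$p^*(O)\le\sum_{T\in\mathcal T}\lambda(T)\mathbb 1\{\hat\lambda(T)<\lambda(T)/2\}+2\sum_a\hat\lambda_a\mathbb 1\{\hat\lambda_a>2\lambda_a\}.$$

By Chernoff's bound and Cauchy–Schwarz, this has mean $O(e^{-cn/k})$.

In (1), the event that some $a_\ell\in O$ contributes at most $mp^*(O)$. Off this event, replace $\boldsymbol a$ by $\boldsymbol a'$ one coordinate at a time. Each unchanged coordinate has mass function at most $4\lambda$. With (6), we obtain

$$\begin{aligned}\delta^2(f_{\mathcal C,p^*},f_{\mathcal C,\lambda})&\lesssim p^*(O)+\sum_{a\notin O,\,a'}\pi_{aa'}\rho(a,a')^2\\&\lesssim p^*(O)+\lambda(\mathcal B)+\sum_{a\notin\mathcal B}\lambda_ae_a^2+\eta^2\sum_{a,a'\notin\mathcal B}\pi_{aa'}|a-a'|^2,\end{aligned}\tag{9}$$

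where $|a-a'|$ denotes the difference of positions within the segment.

For a proper initial piece $I$ of a segment $T$, let $F_I=|p^*(I)-\lambda(I)|$. The monotone coupling moves mass $F_I$ across the boundary of $I$. Since $\lambda_a\ge1/(2k)$, the index $a'$ of this mass is among the first $1+2kF_I$ types counted from that boundary. A move of length $h$ crosses $h$ boundaries, and $h^2\le2(1+\dots+h)$. Consequently

$$\sum_{a,a'\notin\mathcal B}\pi_{aa'}|a-a'|^2\le2\sum_IF_I(1+2kF_I).\tag{10}$$

Set $\kappa_0=\min(1,k/\sqrt n)$. We have $F_I\le|\hat\lambda(I)-\lambda(I)|+|\hat\lambda(T)-\lambda(T)|$ and $|T|\le\min(k,\lceil n/k\rceil)$. Thus, conditionally on $\mathcal T$,

$$\mathbb EF_I^2\le4\lambda(T)/N\lesssim\kappa_0^2/k^2.$$

There are at most $k$ pieces $I$, so (10) has mean $O(\kappa_0)$. Since $\kappa_0\log n\lesssim\log k$, we have $\eta^2\kappa_0\lesssim\varepsilon^2$. By (4) and (5), the right side of (9) has mean $O(\varepsilon^2)$.

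The triangle inequality combines the three steps and proves the theorem. □

### 3.2 Proof of Lemma 1

We first record a consequence of (1). Let $p$ be balanced on $[q]$, let $p'$ be a probability vector on $[q]$, and let $\pi$ be an optimal coupling. Take independent random maps $\sigma_1,\dots,\sigma_m:[q]\to[q]$ with $\mathbb P(\sigma_\ell(a)=a')=\pi_{aa'}/p_a$. Writing $\boldsymbol\sigma(\boldsymbol a)=(\sigma_\ell(a_\ell))_\ell$, we have

$$\delta^2(f_{\mathcal C,p},f_{\mathcal C',p'})\ge(2q)^{-m}\,\mathbb E\sum_{\boldsymbol a}(\mathcal C_{\boldsymbol a}-\mathcal C'_{\boldsymbol\sigma(\boldsymbol a)})^2.\tag{11}$$

**The prior.** Let $q=\lfloor k/2\rfloor$ and $g(a)=\min(\lceil a/2\rceil,q)$. Set $\chi(a)=(-1)^a/(2k\lambda_a)$ for $a\le2q$, and $\chi(k)=0$ if $k$ is odd. Then $1/4\le|\chi(a)|\le1$ for $a\le2q$, and $\mathbb E[\chi(z_i)\mid g(z_i)]=0$.

For a symmetric tensor $\mathcal G\in\{\pm1\}^{[q]^m}$, let $f_{\mathcal G}$ have block sizes $\lambda$ and core $1/2+\alpha\mathcal D$, where

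$$\mathcal D_{\boldsymbol a}=\mathcal G_{g(\boldsymbol a)}\prod_\ell\chi(a_\ell),\qquad\alpha^2=\beta\max\Big\{\Big(\frac kn\Big)^m,\frac{\log k}{n^{m-1}}\Big\},$$

and $\beta$ is a small constant.

Draw $\mathcal G$ uniformly. Fixing $m-2$ indices leaves a symmetric matrix of independent signs, whose operator norm exceeds $C(\sqrt q+x)$ with probability at most $4e^{-x^2}$ [Vershynin, 2018]. With probability at least $1/2$, all these slices therefore have norm at most $C\sqrt k$. The prior is the law of $\mathcal G$ conditioned on this event.

**Separation.** Fix $\mathcal G'$ and maps $\sigma_\ell:[k]\to[k]$. For each multiset of size $m$ from $[q]$, choose one tuple $\boldsymbol a\in[2q]^m$ that $g$ maps to it. Under uniform $\mathcal G$, the events $|\mathcal D_{\boldsymbol a}-\mathcal D'_{\boldsymbol\sigma(\boldsymbol a)}|\ge4^{-m}$ for these tuples are independent, and each has probability at least $1/2$. There are at least $q^m/m!$ such events.

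Apply Hoeffding's inequality, a union bound over the $k^{km}$ choices of maps, and (11). For $k\ge k_0$, this gives

$$\mathbb P\big(\delta(f_{\mathcal G},f_{\mathcal G'})\le2c\alpha\big)\le e^{-c'k^m}.$$

Hence each ball of radius $c\alpha$ has prior mass at most $2e^{-c'k^m}$. Neither $c$ nor $c'$ depends on $\beta$.

**Divergence.** Let $P_0$ correspond to $f\equiv1/2$, and put $K=\mathrm{KL}(P_{\mathcal G}\|P_0)$. If $\alpha^2=\beta(k/n)^m$, convexity gives $K\le4\alpha^2n^m=4\beta k^m$.

Otherwise $\alpha^2=\beta\log k/n^{m-1}$. Let $z'$ be an independent copy of $z$. The second moment of the likelihood ratio gives

$$e^K\le\mathbb E\prod_e\big(1+4\alpha^2\mathcal D_{z(e)}\mathcal D_{z'(e)}\big)\le\mathbb E\exp\Big(4\alpha^2\sum_e\mathcal D_{z(e)}\mathcal D_{z'(e)}\Big),\tag{12}$$

where $e$ ranges over unordered hyperedges.

Put vertex $i$ in the cell $(g(z_i),g(z_i'))$. Let $X$ be the $q\times q$ matrix whose entries are the sums of $\chi(z_i)\chi(z'_i)$ over the cells. Call a cell *large* if it has more than $500nk^{-3/2}$ vertices. Let $M$ count the vertices in large cells, and let $X^\circ$ be $X$ with the large cells set to zero. Since $\sum|X_{bb'}|\le n$,

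$$\sum_{\boldsymbol\omega\in[n]^m}\mathcal D_{z(\boldsymbol\omega)}\mathcal D_{z'(\boldsymbol\omega)}=\sum_{\boldsymbol b,\boldsymbol b'}\mathcal G_{\boldsymbol b}\mathcal G_{\boldsymbol b'}\prod_\ell X_{b_\ell b'_\ell}\le n^{m-2}\max_{G,G'}|\langle X,GXG'\rangle|,$$

where $G,G'$ range over the matrix slices of $\mathcal G$. The maximum is at most $Ck\|X^\circ\|_F^2+2nM$. At most $m^2n^{m-1}$ tuples have a repeated index. The exponent in (12) is therefore at most

$$C\beta\log k\,\Big(1+M+\frac kn\|X^\circ\|_F^2\Big).$$

Given the cells, the entries of $X$ are independent, centered and sub-Gaussian, with the cell sizes as proxies. A variable $Z$ with proxy $\nu$ satisfies $\mathbb Ee^{uZ^2}\le e^{2u\nu}$ when $0\le u\nu\le1/4$. For small $\beta$, this applies with $u=C\beta k\log k/n$ to every cell that is not large. The term involving $X^\circ$ thus contributes a factor at most $\exp(2C\beta k\log k)$.

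Taking $C\beta\le1/4$, it remains to bound $\mathbb Ek^{M/4}$. For $k\le55$ there are no large cells. Let $k>55$, and fix a set $\mathcal J$ of cells. Let $M_{\mathcal J}$ count its vertices, and put $\mu=500|\mathcal J|nk^{-3/2}$. Each cell has probability at most $36/k^2$, so $\mathbb Ek^{M_{\mathcal J}/2}\le e^\mu$. Hence

$$\mathbb E\big[k^{M_{\mathcal J}/4}\mathbb 1\{M_{\mathcal J}\ge\mu\}\big]\le(ek^{-1/4})^\mu\le1.$$

There are at most $k^{3/2}$ large cells, so there are at most $\exp(Ck^{3/2}\log k)$ possible sets of large cells. We conclude that $K\le Ck^{3/2}\log k$.

For small $\beta$ and large $k_0$, Fano's inequality now gives risk $\gtrsim\alpha^2$ whenever $k\ge k_0$. For $k<k_0$, the divergence is bounded and $\delta^2(f_{\mathcal G},1/2)\gtrsim\alpha^2$, so Le Cam's bound gives the same conclusion. □

### 3.3 Proof of Lemma 2

Distribute the types outside the given sets among $2r$ groups, always adding a type to the currently lightest group. The group masses differ by at most $2/k\le1/(8r)$, and their total lies in $[3/4,1]$. Each mass therefore lies in $[1/(4r),5/(8r)]$.

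For $\boldsymbol u\in\{0,1\}^r$, add $S_j$ to group $2j-1$ and $S'_j$ to group $2j$ if $u_j=0$, and exchange them if $u_j=1$. This defines a map $g_{\boldsymbol u}:[k]\to[2r]$ whose group masses $p^{\boldsymbol u}$ are balanced on $[2r]$.

Take $\mathcal G$ from Lemma 5 with $q=2r$. Let $f_{\boldsymbol u}$ have block sizes $\lambda$ and core $\mathcal G_{g_{\boldsymbol u}(\boldsymbol a)}$. It is a rearrangement of $f_{\mathcal G,p^{\boldsymbol u}}$, so

$$\delta^2(f_{\boldsymbol u},f_{\boldsymbol u'})\gtrsim\|p^{\boldsymbol u}-p^{\boldsymbol u'}\|_1\ge\frac{2\kappa}{\sqrt{rn}}\|\boldsymbol u-\boldsymbol u'\|_1.$$

The data are a fixed function of $n$ independent draws from $p^{\boldsymbol u}$. For neighboring indices, the divergence is thus at most $n\chi^2(p^{\boldsymbol u},p^{\boldsymbol u'})\le8$.

Given $\hat f$, let $f_{\hat{\boldsymbol u}}$ be a nearest member of the family. Then $\delta(f_{\hat{\boldsymbol u}},f_{\boldsymbol u})\le2\delta(\hat f,f_{\boldsymbol u})$, and Assouad's lemma completes the proof. □

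### 3.4 Proofs of Theorem 2.1 and Proposition 1

*Upper bound.* Here $\gamma(S)=1/k$. With $x=n/(k^2\lambda(S))\ge n/k^2$, the summand of $\Psi_n$ equals

$$\lambda(S)\frac kn\sqrt x\,e^{-x/500}\lesssim\lambda(S)\frac kn\,e^{-n/(1000k^2)}.$$

Sum over $S$ and apply Theorem 2.2. The indicator term is absorbed in the result.

*Lower bound.* Lemma 1 gives the term $\varepsilon^2$. If $k^2\ge16r_0n$, apply Lemma 2 with $r=\lfloor k^2/(16n)\rfloor$, $S_j=\{j\}$, $S_j'=\emptyset$ and $\kappa=1/6$. This gives $R_n\gtrsim k/n$.

If $k^2<16r_0n$, let $p=\lfloor k/2\rfloor/k\in[1/3,1/2]$. Compare the indicators of $[0,p+1/k]^m$ and $[0,p]^m$. Their squared distance is at least the difference of their integrals, which is $\gtrsim1/k$. Their divergence is at most $n/(k^2p(1-p))\le5n/k^2$. Le Cam's bound gives

$$R_n\gtrsim k^{-1}e^{-5n/k^2}\gtrsim\frac kn\,e^{-5n/k^2}.\qquad\square$$

*Proof of Proposition 1.* Let $\hat\lambda$ be the type frequencies of all $n$ vertices. By Lee [2021, Lemma 4], the least squares fit has mean squared error $O(\varepsilon^2)$ on $E$. The diagonal adds $O(1/n)$, so $\mathbb E\delta^2(f_{\hat\Theta},f_{\mathcal C,\hat\lambda})\lesssim k/n$.

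For $k\ge q_0$, the core of Lemma 5 gives

$$\mathbb E\delta^2(f_{\mathcal C,\hat\lambda},f_{\mathcal C,\lambda})\gtrsim\mathbb E\|\hat\lambda-\lambda\|_1\gtrsim\sqrt{k/n}.$$

For $k<q_0$, use the indicator of $[0,p]^m$ above. The left side is then at least $\mathbb E|\hat p^m-p^m|\gtrsim n^{-1/2}$, where $n\hat p\sim\mathrm{Binom}(n,p)$. In both cases the triangle inequality finishes the proof when $k/n$ is small. □

### 3.5 Proof of Theorem 2.3

The vector $\lambda$ is always balanced. Write $U(S)=\sum_{a\in S}U_a$ and $x=k/\log n$.

*Upper bounds.* Let $t'$ be the largest integer in $[0,k]$ such that $[k]$ has at most $n^{1/20}$ subsets of size at most $4t'$. For $S\ne S'$, the variable $U(S)-U(S')$ has density at most one. With probability at least $1-2n^{-1/10}$, the sums over these small subsets are therefore pairwise at least $n^{-1/5}$ apart.

Suppose $1\le|S|\le t'$, which forces $k\le n^{1/20}$. A set $S'$ attaining $\gamma(S)$ has $U(S')\le2U(S)$, and hence $|S'|\le4t'$. Thus $\gamma(S)\ge n^{-1/4}/2$, and all such sets contribute $O(e^{-c\sqrt n})$ to $\Psi_n$.

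If $k\le\frac1{20}\log_2n$, then $t'=k$ and $\varepsilon^2\asymp\log k/n^{m-1}$. Theorem 2.2 and Lemma 1 prove the first case.

Now let $k\ge C_1\log n$. A partition has at most $k/(t'+1)$ sets of size greater than $t'$. By Cauchy–Schwarz, they contribute at most $\sqrt{k/((t'+1)n)}$ to $\Psi_n$. For $y=c\log n/\log x$ with $c$ small, the number of subsets of size at most $y$ is bounded by $(ek/y)^y\le n^{1/20}$. Hence $t'+1\ge y/4$, which gives the stated upper bound for $\Psi_n$.

The other terms in Theorem 2.2 are $O(k/n)$ if $k^2>n$, and $O(\log n/n)$ otherwise. In both cases they are at most of the stated order.

*Lower bound for $k\ge C_1\log n$.* Set

$$t=\Big\lceil\frac{C_2\log n}{\log x}\Big\rceil,\qquad b=\Big\lfloor\frac k{2t}\Big\rfloor,\qquad r=\Big\lfloor\frac b{200}\Big\rfloor,\qquad h=\frac{c_1k}{\sqrt{rn}}.$$

Choose $C_2$ large, then $c_1\le1/20$ small, then $C_1$ large. We have $t\ge C_2$, $tb\ge k/4$ and $b\ge x\log x/(8C_2)\ge\sqrt x$. It follows that $b^t\ge n$, $r\ge r_0$ and $r\asymp k\log x/\log n$. Considering $k\ge\sqrt n$ and $k<\sqrt n$ separately shows that $tk/n\le6C_2$. Hence $1/n\le h\le1/400$.

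With probability at least $0.99$, Lemma 6 provides $r$ disjoint pairs with

$$\lambda(S_j\cup S_j')\le\frac{8t}k\le\frac1{4r},\qquad\frac{c_1}{2\sqrt{rn}}\le\lambda(S_j)-\lambda(S_j')\le\frac{20c_1}{\sqrt{rn}}.$$

Lemma 2 gives $R_n(\lambda)\gtrsim\sqrt{r/n}$, as required. □

## 4 Technical lemmas

**Lemma 3** (Least squares including the diagonal)**.** Let $\lambda$ be balanced, and let $V$ be a set of $N=\lfloor n/5\rfloor\ge8mk$ vertices. Call a labeling $V\to[k]$ *admissible* if each nonempty class has at least $2m$ elements. Let $(\hat{\mathcal C},\hat z)$ minimize

$$\sum_{\boldsymbol\omega\in E\cap V^m}(\mathcal A_{\boldsymbol\omega}-\hat{\mathcal C}_{\hat z(\boldsymbol\omega)})^2$$

over symmetric cores with entries in $[0,1]$ and admissible labelings. On all of $V^m$, put $\tilde\Theta_{\boldsymbol\omega}=\hat{\mathcal C}_{\hat z(\boldsymbol\omega)}$ and $\Theta'_{\boldsymbol\omega}=\mathcal C_{z(\boldsymbol\omega)}$. Then $N^{-m}\mathbb E\|\tilde\Theta-\Theta'\|_F^2\lesssim\varepsilon^2$.

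*Proof.* Move the vertices of all true classes of size below $2m$ into a largest class. This gives an admissible labeling $z^*$. By Chernoff's bound, $\Theta^*=\mathcal C_{z^*}$ satisfies $N^{-m}\mathbb E\|\Theta^*-\Theta'\|_F^2\lesssim e^{-cn/k}$.

The off-diagonal bound is the usual least squares argument, as in Gao et al. [2015] and Lee [2021]. Comparison with $\Theta^*$ gives

$$L:=\|\mathrm{cut}(\tilde\Theta-\Theta^*)\|_F\le2\|\Theta^*-\Theta'\|_F+2Z.$$

Here $Z$ is the maximum, over at most $k^N$ labelings $z'$, of the norm of the noise projected onto the span of the cut block tensors of $z'$ and $z^*$. Each span has dimension at most $2k^m$. Given the types, the noise has proxy $m!/4$. Thus $\mathbb EZ^2\lesssim k^m+N\log k$, and it remains to show that $\|\tilde\Theta-\Theta^*\|_F\lesssim L$.

Choosing coordinates one at a time gives two facts about any admissible labeling:

- In each block of $m$-tuples, a fraction at least $2^{-m}$ has distinct entries.
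- In each block of $(m-1)$-tuples, a fraction at least $2^{-m}$ has distinct entries and avoids two prescribed vertices.

Let $Q$ be the matrix that averages within classes of $\hat z$, and let $Q_\ell$ be its action on mode $\ell$. Then

$$\|\Theta^*-Q_1\Theta^*\|_F^2=\frac12\sum_{i,i'}Q_{ii'}\sum_{\boldsymbol\omega\in V^{m-1}}(\Theta^*_{i\boldsymbol\omega}-\Theta^*_{i'\boldsymbol\omega})^2.$$

By the second fact for $z^*$, we may restrict the inner sum to distinct tuples avoiding $i,i'$ at the cost of a factor $2^m$. When $Q_{ii'}\ne0$, we have $\tilde\Theta_{i\boldsymbol\omega}=\tilde\Theta_{i'\boldsymbol\omega}$. The display is therefore at most $2^{m+1}L^2$.

By symmetry and telescoping, $\bar\Theta=Q_1\cdots Q_m\Theta^*$ satisfies $\|\bar\Theta-\Theta^*\|_F\lesssim L$. Finally, $\bar\Theta-\tilde\Theta$ is constant on the blocks of $\hat z$. The first fact gives $\|\bar\Theta-\tilde\Theta\|_F\lesssim\|\mathrm{cut}(\bar\Theta-\tilde\Theta)\|_F\lesssim L$. □

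The distribution (3) is a Gibbs posterior, as in Catoni [2004]. The next proof obtains a bound for each type by omitting all observations of that type and treating the resulting distribution as a prior.

**Lemma 4** (Uniform denoising)**.** Fix the types of the vertices in $V_2,\dots,V_5$, and fix points $\theta_1,\dots,\theta_k$ in a Euclidean space of dimension $d$. Let $Y_i=\theta_{z_i}+W_i$, where the $W_i$ are independent and $\mathbb Ee^{\langle u,W_i\rangle}\le e^{v\|u\|^2/2}$. Form $\hat\theta_i$ as in stage 3 of the estimator. With probability at least $1-n^{-m}$,

$$\|\hat\theta_i-\theta_{z_i}\|^2\lesssim v(d/s+\log n)$$

for all $i\in V_4\cup V_5$ whose type occurs at least $s$ times in both $V_2$ and $V_3$.

*Proof.* Let $x=(m+4)\log n$ and $\Lambda_i(u)=\exp\{-(\|Y_i-u\|^2-\|W_i\|^2)/(4v)\}$. For fixed $u$, expanding the square gives

$$\mathbb E\Lambda_i(u)\le e^{-\|u-\theta_{z_i}\|^2/(8v)},\qquad\mathbb E\Lambda_i(u)^{-1}\le e^{3\|u-\theta_{z_i}\|^2/(8v)}.\tag{13}$$

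Fix a type $a$ as in the statement. Let $J^*$ be a set of $s$ vertices of type $a$ in $V_2$, and put $u^*=\bar Y_{J^*}$. With probability at least $1-e^{-x}$,

$$\Delta^2:=\|u^*-\theta_a\|^2\lesssim v(d+x)/s.$$

Condition on the observations in $V_2$. Let $I$ be the set of vertices of type $a$ in $V_3$. Write $\mu$ for the distribution (3), and $\mu_-$ for the same distribution with $I$ omitted from the sum. Then $\mu_-$ is independent of $(W_i)_{i\in I}$. We claim that

$$\mu_-(J_1=J^*)\ge\frac1{2N^s}.\tag{14}$$

Call a position of the list *idle* if deleting it changes none of the minima defining $\mu_-$. There are at most $N$ minima, so at least half of the $2N$ positions are idle. By exchangeability, the first position is idle with probability at least $1/2$. Overwriting an idle first position by $J^*$ does not decrease the weight of the list. This map is at most $\binom Ns$-to-one, which proves (14).

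Let $\mathcal E$ be the set of lists with no point within distance $R$ of $\theta_a$. Since $\mu(H)\propto\mu_-(H)\prod_{i\in I}\max_j\Lambda_i(\bar Y_{J_j})$, (14) gives

$$\mu(\mathcal E)\le2N^s\prod_{i\in I}\Lambda_i(u^*)^{-1}\cdot\sum_{H\in\mathcal E}\mu_-(H)\prod_{i\in I}\sum_j\Lambda_i(\bar Y_{J_j}).$$

Use $\mu(\mathcal E)\le\sqrt{\mu(\mathcal E)}$, Cauchy–Schwarz, (13) and $|I|\ge s$. We find

$$\mathbb E\mu(\mathcal E)\le\Big(4N^2e^{(3\Delta^2-R^2)/(8v)}\Big)^{|I|/2}\le e^{-x}\quad\text{for }R^2=3\Delta^2+8v\big(2x+\log(4N^2)\big).$$

Finally, condition on a list containing a point $u_0$ within $R$ of $\theta_a$. Let $i\in V_4\cup V_5$ have type $a$. By (13) and Cauchy–Schwarz, a list point $u$ is at least as close to $Y_i$ as $u_0$ with probability at most

$$\mathbb E\sqrt{\Lambda_i(u)/\Lambda_i(u_0)}\le e^{(3R^2-\|u-\theta_a\|^2)/(16v)}.$$

Hence $\|\hat\theta_i-\theta_a\|^2\le3R^2+16v(x+\log(2N))$ with probability at least $1-e^{-x}$. Over all vertices, the failure probability is at most $6Ne^{-x}\le n^{-m}$. □

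**Lemma 5** (Rigid core)**.** For $q\ge q_0(m)$ there is a symmetric $\mathcal G\in\{0,1\}^{[q]^m}$ such that

$$\delta^2(f_{\mathcal G,p},f_{\mathcal G,p'})\gtrsim\|p-p'\|_1$$

for every balanced $p$ and every probability vector $p'$ on $[q]$.

*Proof.* Choose $\mathcal G$ uniformly. Fix maps $\sigma_1,\dots,\sigma_m:[q]\to[q]$, not all the identity. Let $j$ be the largest number of points moved by one of them, say by $\sigma_1$.

There are $j(q-1)^{m-1}$ tuples $\boldsymbol a$ that do not contain $\sigma_1(a_1)$. For each of them, $\boldsymbol a$ and $\boldsymbol\sigma(\boldsymbol a)$ are different multisets, and we join these two multisets by an edge. The resulting graph has at least $j(q-1)^{m-1}/m!$ non-isolated nodes. It therefore contains a forest with $F\ge j(q-1)^{m-1}/(2\,m!)$ edges.

Along the edges of a forest, the indicators that the two values of $\mathcal G$ differ are independent fair bits. Fewer than $F/4$ of them equal one with probability at most $e^{-F/8}$. For a given $j$ there are at most $q^{2jm}$ choices of maps. For large $q$, a union bound yields one tensor $\mathcal G$ such that, for all maps,

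$$\sum_{\boldsymbol a}(\mathcal G_{\boldsymbol a}-\mathcal G_{\boldsymbol\sigma(\boldsymbol a)})^2\gtrsim q^{m-1}\max_\ell|\{a:\sigma_\ell(a)\ne a\}|.$$

Insert this into (11). Since $p_a\le2/q$, we get $\delta^2\gtrsim\pi(a\ne a')\ge\|p-p'\|_1/2$. □

The last lemma concerns random number partitioning. For Fourier and moment methods that produce one nearly balanced partition, see Karmarkar et al. [1986] and Borgs et al. [2001]. We need many disjoint short relations, each with a discrepancy of prescribed order.

**Lemma 6** (Nearly equal subset sums)**.** There is an absolute constant $C$ with the following property. Let $t,b\ge C$ be integers with $tb\ge C\log n$ and $b^t\ge n\ge Ct$. Let $1/n\le h\le1/400$. Take $2tb$ independent variables $U_a$, uniform on $[1,2]$. With probability at least $0.99$, there are $\lfloor b/200\rfloor$ pairs $(S_j,S_j')$ such that all the sets are disjoint, each has size at most $2t$, and

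$$h\le U(S_j)-U(S_j')\le20h.$$

*Proof.* Split the indices into $2t$ classes of size $b$. Let $\varphi_i$ be the empirical characteristic function of class $i$. A *transversal* picks one index from each class under consideration. We use two events.

First, for $|\zeta|\ge40$ we have $\mathbb E|\varphi_i(\zeta)|\le2/|\zeta|+b^{-1/2}\le1/10$. The functions $\varphi_i$ are $2$-Lipschitz. The bounded differences inequality on a grid of mesh $1/40$ shows that, with probability at least $1-40n^3e^{-tb/800}$,

$$\frac1t\sum_{i\le t}|\varphi_i(\zeta)|\le\frac15\qquad\text{for }40\le|\zeta|\le n^3.\tag{15}$$

Second, consider ordered pairs of transversals of the last $t$ classes. The expected proportion of pairs whose sums differ by at most $2h$ is at most $b^{-t}+4h\le5h$. With probability at least $1-2^{-t}$, this proportion is at most $5h2^t$. For large $C$, both events hold with probability at least $0.99$, and we work on their intersection.

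Delete any set of at most $b/100$ indices from each class. The new characteristic functions $\psi_i$ satisfy $|\psi_i-\varphi_i|\le1/50$. By (15) and the inequality of arithmetic and geometric means,

$$\prod_{i\le t}|\psi_i(\zeta)|^2\le16^{-t}\qquad\text{for }40\le|\zeta|\le n^3.$$

Let $\nu$ be the law of $U(S)-U(S')$ for independent uniform transversals $S,S'$ of all the reduced classes. Its Fourier transform is $\hat\nu=\prod_{i\le2t}|\psi_i|^2\ge0$. Define $\nu_2$ in the same way from the last $t$ classes. Then

$$\nu_2[-2h,2h]\le0.99^{-2t}\cdot5h2^t\le5h4^t.$$

For $y>0$, put

$$Q_\nu(y)=\frac1y\int\Big(1-\frac{|x|}y\Big)_+d\nu(x)=\frac1{2\pi}\int\hat\nu(\zeta)\Big(\frac{\sin(y\zeta/2)}{y\zeta/2}\Big)^2d\zeta,$$

and let $I_0=(2\pi)^{-1}\int_{-40}^{40}\hat\nu$. Since $\nu$ is supported in $[-2t,2t]$, we have $\hat\nu\ge1/2$ on $|\zeta|\le1/(2t)$. Hence $I_0\ge1/(4\pi t)$. Splitting the Fourier integral at $|\zeta|=40$ and $|\zeta|=n^3$ gives

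$$Q_\nu(2h)\le I_0+16^{-t}Q_{\nu_2}(2h)+\frac1{h^2n^3}\le I_0+3\cdot4^{-t}+\frac1n\le2I_0.$$

Also $Q_\nu(20h)\ge I_0/2$, because $h\le1/400$. If $\nu$ had no mass on $h\le|x|\le20h$, we would have

$$\frac{I_0}2\le Q_\nu(20h)\le\frac{\nu(-h,h)}{20h}\le\frac{Q_\nu(2h)}5\le\frac{2I_0}5,$$

a contradiction. So after any such deletion, two transversals have sums that differ by an amount in $[h,20h]$.

Discard their common indices to obtain one pair, ordered so that the difference is positive. Delete the indices used and repeat. Each round deletes at most two indices from each class, so the procedure runs for at least $\lfloor b/200\rfloor$ rounds. □

## References

Jess Banks, Cristopher Moore, Joe Neeman, and Praneeth Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *Conference on Learning Theory*, 2016.

Christian Borgs, Jennifer Chayes, and Boris Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms*, 19:247–288, 2001.

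Christian Borgs, Jennifer Chayes, Adam Smith, and Ilias Zadik. Revealing network structure, confidentially: Improved rates for node-private graphon estimation. arXiv:1810.02183, 2018.

Olivier Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

Hongjie Chen, Jingqiu Ding, Tommaso d'Orsi, Yiding Hua, Chih-Hung Liu, and David Steurer. Private graphon estimation via sum-of-squares. arXiv:2403.12213, 2024.

Chao Gao, Yu Lu, and Harrison H. Zhou. Rate-optimal graphon estimation. *Annals of Statistics*, 43(6):2624–2652, 2015.

Narendra Karmarkar, Richard M. Karp, George S. Lueker, and Andrew M. Odlyzko. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 23:626–645, 1986.

Olga Klopp, Alexandre B. Tsybakov, and Nicolas Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Annals of Statistics*, 45(1):316–354, 2017.

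Chanwoo Lee. Hypergraphon estimation error 4. Note dated March 7, 2021.

Audra McMillan and Adam Smith. When is non-trivial estimation possible for graphons and stochastic block models? *Information and Inference*, 7(2):169–181, 2018.

Milan Sekanina. On an ordering of the set of vertices of a connected graph. *Publications of the Faculty of Science, University of Brno*, 412:137–142, 1960.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
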